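# Sharp Over-smoothing Depth of DropEdge from the Directed Polymer Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

DropEdge is commonly explained as a lazy random walk that slows over-smoothing down. That explanation uses the row-normalized operator, whereas a graph convolution network (GCN) uses the symmetric one. The two are conjugate on a fixed graph, but the conjugation fails when each layer has its own random mask. We ask how many layers the symmetric model takes to over-smooth, and we answer by treating its message passing as a directed polymer. Fix the drop probability. On every connected bounded-degree graph with $N$ nodes and diameter $R$, the normalized representations of any two nodes merge within $O(NR^2)$ layers. This order is attained once the degree bound is a large enough constant. The worst case is therefore $\Theta(N^3)$, against $O(N^2)$ without DropEdge. On individual graphs the effect can go either way. DropEdge can raise the depth from $O(\log^3N)$ to $\Omega(N\log N)$, and it can lower the depth from $\Omega(N)$ to $O(\log N)$. Under row normalization it changes the depth by at most a logarithmic factor.

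## 1 Introduction

Repeated graph convolution [1] makes node representations indistinguishable, which is known as over-smoothing [2, 3]. DropEdge [4] is a standard remedy. It deletes random edges and normalizes the remaining graph again. In its layer-wise form, every layer draws a new mask.

The theory of this method has mostly studied simpler objects than the resulting random product. Rong et al. [4] assume a mask shared by all layers and leave the layer-wise case open. Huang et al. [5] bound the eigenvalues of the normalized expected adjacency matrix. Han et al. [6] compare layer-wise samplers by counting nonzero entries of the product. Singh et al. [7] compute the expected operator under row normalization. Chen et al. [8] do study over-smoothing through random products, but their randomness lies in the weight matrices.

Our starting point is the work of Zhao, Wang, Han and Guo [9]. They first conjugate the GCN operator to a random walk, using the square root of the degree matrix. They then model DropEdge+GCN as a row-normalized Markov chain in a random environment, average it to a lazy walk, and conclude that it alleviates over-smoothing. However, DropEdge changes the degree matrix at every layer, so the conjugating factors no longer cancel. This raises a question: *what do the uncancelled factors do to the over-smoothing depth?*

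These factors act as a random potential and turn the walk into a directed polymer. Polymers have been studied on complete graphs [10] and on general infinite graphs [11]. Quantitative gap estimates are known for matrix products under non-degenerate noise [12, 13]. Here the noise takes finitely many values, the matrices are sparse and often singular, and the dependence on the graph is the main issue. We know of no published polynomial bound on the depth for this product.

First, we find a local pattern of masks in which dropping one edge adds a nonnegative rank-one matrix to the product. Next, we use these patterns to bound the depth on all bounded-degree graphs. Further, we show that the polymer is attracted to well-connected regions of high degree. One such region accelerates over-smoothing, and two competing regions delay it. Finally, we show that the delay can match the upper bound.

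**Contribution.** For a fixed drop probability and bounded degrees, we prove the following.

- DropEdge+GCN over-smooths within $O(NR^2)$ layers on every connected graph (Section 4.1).
- Attaching one clique of constant size to any connected graph makes the depth $\Theta(R)$, the smallest possible order (Section 4.2).
- On two expanders of size $n$ joined by paths of length $\ell\ge C\log n$, the depth is $\Omega(n\ell^2)$, however many paths there are (Section 4.3).
- The worst-case depth is $\Theta(NR^2)$. DropEdge can both increase and decrease the depth superpolynomially (Section 4.4).

**Notation.** $\mathcal G=(\mathcal V,\mathcal E)$ is a connected simple graph with $N\ge3$ nodes, diameter $R$ and degrees at most $\Delta$. The probability of *keeping* an edge is $p\in(0,1)$. Positive constants $c,C$ depend only on $p$ and the degree bounds, and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{TV}$ for total variation. We put $\|x\wedge y\|^2=\|x\|^2\|y\|^2-\langle x,y\rangle^2$. For a positive vector, $\operatorname{osc}(w)=\log(\max w/\min w)$. Matrix inequalities are entrywise.

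## 2 Preliminaries

This section fixes the model and the measure of over-smoothing, and lists the known results we use.

### 2.1 DropEdge+GCN

For $F\subseteq\mathcal E$, let $\tilde A_F$ be the adjacency matrix of $(\mathcal V,F)$ plus the identity. Let $\tilde D_F$ be the diagonal matrix of its row sums. Define
$$S_F=\tilde D_F^{-1/2}\tilde A_F\tilde D_F^{-1/2},\qquad P_F=\tilde D_F^{-1}\tilde A_F .$$
The matrix $S_F$ is symmetric and has operator norm $1$. Its diagonal entries and its entries on $F$ lie in $[1/(\Delta+1),1]$.

Let $F_1,F_2,\dots$ be independent masks, each containing every edge independently with probability $p$, and write $S_l=S_{F_l}$. As in [4, 5], $p$ is fixed and self-loops are added after dropping. (In [9] the drop probability is the reciprocal of the number of edges, and self-loops may be dropped.) Following [2, 9], we study message passing without weights or activations. With layers numbered from the output,
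$$H^{(L)}=M_LH^{(0)},\qquad M_L=S_1S_2\cdots S_L .$$

### 2.2 Over-smoothing depth

Shrinking all representations toward zero does not make them harder to distinguish, so we remove their scale. Put
$$Z_u=\sum_zM_L(u,z),\qquad \pi_u=M_L(u,\cdot)/Z_u .$$
This is the influence distribution of $u$ in the sense of Xu et al. [14]. The distance $\|\pi_u-\pi_v\|_{TV}$ is the largest difference between $h_u^{(L)}/Z_u$ and $h_v^{(L)}/Z_v$ over all scalar inputs in $[0,1]^N$.

**Definition 1 (over-smoothing depth).** Let $d(L)=\max_{u,v}\mathbf E\|\pi_u-\pi_v\|_{TV}$, and let
$$t_{\rm drop}=\min\{L_0:\ d(L)\le1/4\text{ for all }L\ge L_0\}.$$
Define $t_{\rm GCN}$ in the same way with every $S_l$ replaced by $S_{\mathcal E}$. Define $t_{\rm row}$ with $S_l$ replaced by $P_{F_l}$.

### 2.3 Results in Markov chains and probability

The next proposition describes the two Markovian models. Its proof is standard; see [15], and [16] for the quadratic argument for random stochastic matrices.

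**Proposition 2.** *Let $\gamma$ be the spectral gap of $P_{\mathcal E}$. Both $t_{\rm GCN}$ and $t_{\rm row}$ lie between $c/\gamma$ and $C\gamma^{-1}\log N$. Moreover $t_{\rm GCN}\le CNR$.*

We also use three published results. In the first two, $f$ is a function of independent variables.

- **Efron–Stein inequality** [17]. We have $\operatorname{Var}f\le\sum_i\mathbf E\operatorname{Var}_if\le\sum_i\mathbf E(f-f_i)^2$. Here $\operatorname{Var}_i$ is the variance in the $i$th variable, and $f_i$ is any function of the others.
- **Bounded differences** [17]. If the $i$th variable changes $f$ by at most $c_i$, then $\mathbf P(f-\mathbf Ef>s)\le\exp(-2s^2/\sum_i c_i^2)$.
- **Friedman's theorem** [18]. Fix an even $m\ge4$ and $\epsilon>0$. For all large $n$ there is an $m$-regular simple graph on $n$ nodes whose adjacency eigenvalues, other than the largest, have modulus at most $2\sqrt{m-1}+\epsilon$.

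Call an $m$-regular graph an *$m$-expander* if these eigenvalues have modulus at most $m/4$. For even $m\ge66$, such graphs exist for all large $n$. The clique $K_{m+1}$ is one for $m\ge4$.

## 3 Connection between DropEdge and directed polymers

In this section we rewrite the message passing as a polymer with independent two-valued weights at certain sites.

### 3.1 The uncancelled degrees

Since $S_F=\tilde D_F^{1/2}P_F\tilde D_F^{-1/2}$, we have
$$M_L=\tilde D_{F_1}^{1/2}\,P_{F_1}\big(\tilde D_{F_1}^{-1}\tilde D_{F_2}\big)^{1/2}P_{F_2}\big(\tilde D_{F_2}^{-1}\tilde D_{F_3}\big)^{1/2}\cdots P_{F_L}\,\tilde D_{F_L}^{-1/2}.$$
Thus $\pi_u$ is the endpoint law of the chain in a random environment, after each path has been reweighted by a product of degree ratios. These weights are not monotone in the masks, since dropping an edge lowers some entries of $S_F$ and raises others. The next construction recovers monotonicity.

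### 3.2 Hubs

Let $T=\lfloor L/7\rfloor$, and group the first $7T$ layers into blocks $B_t=S_{7t-6}\cdots S_{7t}$. A *cherry* is an ordered triple $g=(a,b,c)$ of distinct nodes with $ab,bc\in\mathcal E$. It is a *hub* of a block if the kept edges meeting $\{a,b,c\}$ in the seven layers are, in order,
$$\{ab\},\quad\{bc\},\quad\{ab,bc\},\quad \{ab\}\text{ or }\varnothing,\quad\{ab,bc\},\quad\{bc\},\quad\{ab\}.$$
Put $\sigma_g=1$ if the fourth set is empty, and $\sigma_g=0$ otherwise. The *skeleton* of a block is the configuration obtained by resetting every $\sigma_g$ to $0$. Let $\alpha_g\in\mathbb R^N$ be supported on $(a,b,c)$, with values
$$\Big(\tfrac{\sqrt6-2}{12},\ \tfrac{\sqrt6-2}{12},\ \tfrac16\Big).$$

**Lemma 3.** *The hubs of a block are disjoint and are determined by its skeleton. Given the skeleton, the $\sigma_g$ are independent Bernoulli$(1-p)$ variables. There is an absolute constant $\varepsilon_0>0$ such that*
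$$B_t=B_t^0+\sum_{g\text{ hub of block }t}\omega_g\,\alpha_g\alpha_g^{\rm T},\qquad \omega_g=\varepsilon_0+\sigma_g/2,\tag{1}$$
*where $B_t^0\ge0$ depends only on the skeleton.*

Such an identity is impossible under row normalization, because the difference of two stochastic matrices has zero row sums.

Equation (1) defines the polymer. A trajectory crosses block $t$ from $y$ to $z$ either directly, with weight $B^0_t(y,z)$, or through a hub $g$, with weight $\omega_g\alpha_g(y)\alpha_g(z)$. It crosses the last $L-7T$ layers with weights $S_l(y,z)$.

Let $\mu^u$ be the probability measure on trajectories from $u$ that is proportional to the product of the weights. Its endpoint law is $\pi_u$. We regard hubs of different blocks as distinct. We write $\mu^u(g)$ for the probability of visiting $g$, and $K$ for the number of hubs visited.

## 4 Polymer analysis of the over-smoothing problem

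We bound the depth in 4.1, show acceleration in 4.2 and delay in 4.3, and combine the results in 4.4. All proofs are in the Appendix.

### 4.1 A bound for every graph

**Theorem 4.** *For every $\mathcal G$ and every $L\ge1$,*
$$d(L)\le CR\sqrt{N/L}.$$
*In particular, $t_{\rm drop}\le CNR^2$.*

The proof uses three lemmas. For $\theta\in[1/2,1]$, let $B_t^\theta$ be (1) with each $\omega_g$ multiplied by $\theta$, and put
$$w_t^\theta=B_{t+1}^\theta\cdots B_T^\theta S_{7T+1}\cdots S_L\mathbf 1 .$$
Note that $w_0^1=(Z_u)_{u\in\mathcal V}$.

**Lemma 5.** *For $0\le t\le T$, $\theta\in[1/2,1]$ and $s\ge0$, we have $\mathbf P(\operatorname{osc}(w_t^\theta)>s)\le e^{CR-cs}$.*

The polymer depends on the masks, so it might avoid the hubs. The next lemma excludes this. It is a pattern theorem in the spirit of Kesten [19].

**Lemma 6.** *There is $\kappa=\kappa(p,\Delta)>0$ such that $\mathbf E\,\mu^u(K\le\kappa T)\le CR^2/T$ for all $u$ and all $T\ge1$.*

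**Lemma 7.** *For all $u,v$, we have $\mathbf E\sum_g|\mu^u(g)-\mu^v(g)|\le CR\sqrt{NT}$, where the sum is over the hubs of all blocks.*

The idea behind Lemma 7 is as follows. If the polymers from $u$ and $v$ used different hubs, then $\log(Z_u/Z_v)$ would fluctuate on the scale $\sqrt{T/N}$ or more. Lemma 5 confines it to the scale $R$. Comparisons of this kind go back to the fluctuation bounds of Wehr and Aizenman [20] and Newman and Piza [21]. Our proof reaches total variation by integrating by parts at every possible value of $\log(Z_u/Z_v)$.

### 4.2 One well accelerates over-smoothing

At a node of high degree, consecutive degree ratios are close to $1$, and the polymer loses little weight. Among nodes of low degree it loses a fixed fraction per layer.

**Definition 8 (well).** Suppose that $\mathcal G$ has degrees at most $m+1$, and let $W,\Lambda\subseteq\mathcal V$ be disjoint. We call $W$ a *well* with *barrier* $\Lambda$ if:

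- $W$ induces an $m$-expander on $n$ nodes, each having at most one neighbor outside $W$;
- every node of $\Lambda$ has degree at most $\Delta_0$ in $\mathcal G$ and lies in a cherry contained in $\Lambda$.

Let $\bar S_l$ be the restriction of $S_l$ to the rows and columns in $W\cup\Lambda$. Put
$$\phi=n^{-1/2}\mathbf 1_W,\qquad Z(s,t)=\langle\phi,\bar S_{s+1}\cdots\bar S_t\phi\rangle,\qquad Z(s,s)=1 .$$

**Lemma 9.** *There are $\delta\in(0,1/10]$ and $m_0\ge\max(4,\Delta_0)$, depending only on $p$ and $\Delta_0$, such that the following hold for $m\ge m_0$, with $\rho=e^{-100\delta}$.*

1. *If $x\perp\phi$, then $\mathbf E\|\bar S_1x\|^2\le\rho\|x\|^2$. For all $x,y$, we have $\mathbf E\|\bar S_1x\wedge\bar S_1y\|^2\le\rho\|x\wedge y\|^2$.*
2. *We have $(m+2)^{-j}\le Z(0,j)\le1$, $\ \mathbf E\log Z(0,j)\ge-\delta j$, and $\mathbf P(Z(0,j)<e^{-\delta j})\le e^{-cnj}$.*
3. *For every $j\ge0$ and every node $z$, we have $\mathbf E[(\bar S_1\cdots\bar S_j\phi)(z)^2]\le C/n$.*

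**Theorem 10.** *Let $\mathcal G_0$ be any connected graph with at least three nodes and degrees less than $\Delta_0$. Fix $m\ge m_0$, and form $\mathcal G$ by joining $K_{m+1}$ to $\mathcal G_0$ with one edge. Then $d(L)\le e^{CR-cL}$, and*
$$R/2\le t_{\rm drop}\le CR .$$

The bound does not involve the spectral gap. Bottlenecks that protect vanilla GCN from over-smoothing give no such protection here.

### 4.3 Two wells delay over-smoothing

Suppose that two equal wells are separated by a barrier of length $\ell$. Crossing costs a factor $e^{-c\ell}$, so a polymer changes wells only when their random gains differ by a factor $e^{c\ell}$. This is the mechanism of the weakly coupled $2\times2$ products of Derrida and Hilhorst [22]. To use it for growing wells, we need the correct order of their fluctuations.

**Lemma 11.** *In the setting of Lemma 9, suppose that $n\ge n_0(p,\Delta_0,m)$. There is $\lambda\in[-\delta,0]$ such that, for all $L$,*
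$$\mathbf E\max_{0\le s\le t\le L}\big|\log Z(s,t)-\lambda(t-s)\big|\le C\big(1+\sqrt{L/n}\big).$$

Take $\Delta_0=2$ and fix an even $m\ge\max(m_0,66)$. Let $W_1,W_2$ be two copies of an $m$-expander on $n$ nodes. Choose $k$ nodes of $W_1$, where $1\le k\le n$. Join each to its copy in $W_2$ by a new path with $\ell$ interior nodes. Call the result $\mathcal G(n,k,\ell)$.

**Theorem 12.** *There are $c_0,C_0,n_1>0$, depending only on $p$ and $m$, with the following property. If $n\ge n_1$ and $\ell\ge C_0\log n$, then on $\mathcal G(n,k,\ell)$*
$$d(L)\ge1/2\qquad\text{for all }L\le c_0n\ell^2 .$$

### 4.4 Conclusion for bounded-degree graphs

**Corollary 13.** *For every $p\in(0,1)$ there is $\Delta_p$ such that the following hold for each fixed $\Delta\ge\Delta_p$, among graphs with degrees at most $\Delta$.*

1. *For large $N$ and $C\log N\le R\le N$, the maximum of $t_{\rm drop}$ over graphs with at most $N$ nodes and diameter at most $R$ is $\Theta(NR^2)$. With no restriction on the diameter, it is $\Theta(N^3)$.*
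2. *There are arbitrarily large graphs with $t_{\rm GCN},t_{\rm row}=O(\log^3N)$ and $t_{\rm drop}=\Omega(N\log N)$.*
3. *There are arbitrarily large graphs with $t_{\rm GCN},t_{\rm row}=\Omega(N)$ and $t_{\rm drop}=O(\log N)$.*

The lazy walk therefore predicts neither the size nor the direction of the effect of DropEdge on the symmetric operator.

## 5 Conclusion and Discussion

With independent masks, symmetric normalization and row normalization behave differently. The row-normalized model follows the spectral gap up to a logarithm. The symmetric model is a directed polymer, and its worst-case over-smoothing depth has order $NR^2$.

The results are asymptotic and concern linear message passing. We have run no experiments and have not optimized the constants. The depth is defined pair by pair. For all pairs simultaneously, Theorem 4 and a union bound give $O(N^3R^2)$, which we do not claim is sharp. We do not know whether a polynomial bound holds without a degree bound, or whether the order $NR^2$ is already attained at degree three.

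## Appendix

### Proofs

**Proof of Proposition 2.** The matrix $\bar P=\mathbf EP_{F_1}$ has the same entry $q_y\in[p/(\Delta+1),1]$ from $y$ to each of its neighbors. It is therefore reversible for $\bar\pi(y)\propto1/q_y$. Comparing Dirichlet forms shows that its gap is of order $\gamma$.

By Jensen's inequality, $d(L)$ for the row model is at least the Dobrushin coefficient of $\bar P^L$. That coefficient is at least the modulus of every nontrivial eigenvalue of $\bar P^L$. Hence $t_{\rm row}\ge c/\gamma$. Conversely, $\mathbf E(\bar\pi P_{F_1}x)^2\ge(\bar\pi x)^2$ gives
$$\mathbf E\operatorname{Var}_{\bar\pi}(P_{F_1}x)\le\operatorname{Var}_{\bar\pi}(x)-\sum_y\bar\pi(y)\,\mathbf E\operatorname{Var}_{P_{F_1}(y,\cdot)}(x)\le(1-c\gamma)\operatorname{Var}_{\bar\pi}(x).$$
Iterating on the $N$ coordinate vectors gives $t_{\rm row}\le C\gamma^{-1}\log N$.

For vanilla GCN, $\pi_u$ is $P_{\mathcal E}^L(u,\cdot)$ reweighted by a fixed function with values in $[c,1]$. If $d(L)\le1/4$, then any two rows of $P_{\mathcal E}^L$ have overlap at least $c$. This gives $t_{\rm GCN}\ge c/\gamma$.

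Let $\lambda_i,f_i$ be the eigenvalues and eigenfunctions of $P_{\mathcal E}$, orthonormal for its stationary law. Then $d(L)^2\le C\max_u\sum_{i\ge2}\lambda_i^{2L}f_i(u)^2$. Since $\lambda_i\ge-1+2/(\Delta+1)$, this sum is at most $CNe^{-c\gamma L}$. It is also at most $(C/L)\sum_{i\ge2}f_i(u)^2/(1-\lambda_i)$. The last sum is the mean hitting time of $u$ from stationarity, which is at most $CNR$ by the commute time identity [15]. $\square$

**Proof of Lemma 3.** In the third layer a hub is a connected component with center $b$, and the first layer identifies $a$. Distinct hubs are therefore disjoint.

Changing $\sigma_g$ leaves $g$ a hub. It could affect only cherries meeting $g$, and no other such cherry is a hub before or after the change. So the set of hubs is unchanged. The configurations with a given skeleton are thus exactly the choices of the bits $\sigma_g$, which proves conditional independence.

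The matrix $B_t$ is block diagonal with respect to the hubs and their complement. The part on the complement is determined by the skeleton. On a hub $(a,b,c)$, let $S_{ab}$ and $S_{bc}$ average the two indicated coordinates, and let
$$S_{abc}=\begin{pmatrix}1/2&1/\sqrt6&0\\1/\sqrt6&1/3&1/\sqrt6\\0&1/\sqrt6&1/2\end{pmatrix},\qquad U=S_{ab}S_{bc}S_{abc},\qquad e=e_b-e_a .$$
The fourth layer equals $S_{ab}+\frac{\sigma_g}2ee^{\rm T}$. Hence the block on $g$ equals $US_{ab}U^{\rm T}+\frac{\sigma_g}2(Ue)(Ue)^{\rm T}$. Applying $S_{abc}$, $S_{bc}$ and $S_{ab}$ in turn gives
$$e\ \mapsto\ \Big(\tfrac1{\sqrt6}-\tfrac12,\ \tfrac13-\tfrac1{\sqrt6},\ \tfrac1{\sqrt6}\Big)\ \mapsto\ \Big(\tfrac1{\sqrt6}-\tfrac12,\ \tfrac16,\ \tfrac16\Big)\ \mapsto\ \alpha_g .$$
Finally, $US_{ab}U^{\rm T}$ is a fixed matrix with positive entries, so it dominates $\varepsilon_0\alpha_g\alpha_g^{\rm T}$ for some $\varepsilon_0>0$. $\square$

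**Proof of Lemma 5.** Extend the sequence of blocks indefinitely. Let $\tau$ be the least $k$ for which $B_{t+1}\cdots B_{t+k}$ has only positive entries. A path can follow a geodesic, waiting at each node until the next edge is kept. Therefore
$$\mathbf P(\tau>k)\le N^2\,\mathbf P(\operatorname{Bin}(7k,p)<R)\le N^2\,2^R(1-p/2)^{7k}.\tag{2}$$

Note that $B_s/2\le B_s^\theta\le B_s$. If $\tau\le T-t$, the first $\tau$ factors of $w_t^\theta$ multiply to a matrix with entries in $[e^{-C\tau},1]$. If $\tau>T-t$, the entries of $w_t^\theta$ lie in $[e^{-C\tau},e^{C\tau}]$. In both cases $\operatorname{osc}(w_t^\theta)\le C\tau$. The claim follows from (2) and $\log N\le CR$. $\square$

**Proof of Lemma 6.** Put $Z^\theta=w_0^\theta(u)=Z_u\,\mu^u[\theta^K]$. For $1\le t\le T$, let $x_t=(B_1^\theta\cdots B_{t-1}^\theta)^{\rm T}e_u$ and $w_t=w_t^\theta$, and define
$$X_t=\log\frac{Z^\theta}{\langle x_t,w_t\rangle}=\log\frac{\langle x_t,B_t^\theta w_t\rangle}{\langle x_t,w_t\rangle}.$$
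Since $B_t^\theta\ge cI$ and its row sums are bounded, $-C\le X_t\le C+\operatorname{osc}(w_t)$.

The denominator is the partition function with block $t$ deleted, so its law does not depend on $t$. As $\operatorname{osc}(w_T)\le C$, we obtain
$$\mathbf EX_t=\mathbf EX_T\le C.\tag{3}$$

Let $f_t\in[0,1]$ be the fraction of $\sum_zx_t(z)w_t(z)$ contributed by nodes in hubs of block $t$. Every node belongs to a cherry, so it lies in a hub with probability at least $\eta=\min(p,1-p)^{21\Delta}$. Block $t$ is independent of $(x_t,w_t)$. Hence $\mathbf Ef_t\ge\eta$, and so $\mathbf P(f_t\ge\eta/2)\ge\eta/2$.

By (3), the lower bound on $X_t$, and Markov's inequality, $\mathbf P(X_t>C')\le\eta/4$ for some constant $C'$. Thus $\mathbf E[e^{-X_t}f_t]\ge c$. Now
$$\frac{d}{d\theta}\log Z^\theta=\sum_{t=1}^T\ \sum_{g\text{ hub of block }t}\frac{\omega_g\langle x_t,\alpha_g\rangle\langle\alpha_g,w_t\rangle}{Z^\theta}\ \ge\ c\sum_{t=1}^Te^{-X_t}f_t .$$
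Taking expectations and integrating gives $\mathbf E\log Z^1-\mathbf E\log Z^{1/2}\ge4\kappa T$ for some $\kappa>0$.

The last $L-7T$ layers change $\log Z^\theta$ by at most $C$. By Efron–Stein over the blocks and Lemma 5,
$$\operatorname{Var}\log Z^\theta\le C+\sum_t\mathbf EX_t^2\le CR^2T .$$
By Chebyshev's inequality, $\mu^u[2^{-K}]\le e^{-2\kappa T}$ outside an event of probability $CR^2/T$. Outside that event, $\mu^u(K\le\kappa T)\le2^{\kappa T}e^{-2\kappa T}\le e^{-\kappa T}$. $\square$

**Proof of Lemma 7.** Put $\Phi=\log(Z_u/Z_v)$. For a hub $g$ of block $t$, define
$$a_g^u=e_u^{\rm T}B_1\cdots B_{t-1}\alpha_g,\qquad h_g(s)=\operatorname{sgn}(a_g^u-e^sa_g^v),\qquad\psi_g=\int_0^\Phi h_g(s)\,ds .$$
Given the skeletons, the function $h_g$ depends only on the bits of earlier blocks. Since $\mu^u(g)=\omega_ga_g^u\langle\alpha_g,w_t^1\rangle/Z_u$, we have
$$\operatorname{sgn}\big(\mu^u(g)-\mu^v(g)\big)=h_g(\Phi).\tag{4}$$

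Fix everything except $\omega_g$, and let $\omega=\omega_g$ vary over $[\varepsilon_0,\varepsilon_0+1/2]$. Then $Z_u=r+\omega b$ and $Z_v=r'+\omega b'$ with nonnegative coefficients, and
$$\frac{d\Phi}{d\omega}=\frac{br'-b'r}{Z_uZ_v}=\frac{\mu^u(g)-\mu^v(g)}{\omega}.$$
This derivative has constant sign and varies by at most a constant factor on the interval. By (4),
$$\psi_g|_{\sigma_g=1}-\psi_g|_{\sigma_g=0}=\int_{\varepsilon_0}^{\varepsilon_0+1/2}\Big|\frac{d\Phi}{d\omega}\Big|\,d\omega\ \ge\ c\,|\mu^u(g)-\mu^v(g)|,$$
where the right side may be evaluated at either value of $\sigma_g$.

Let $\xi_g=\sigma_g-(1-p)$. The average of $\xi_g\psi_g$ over $\sigma_g$ is $p(1-p)$ times the left side. Conditioning on the skeletons and summing over $g$, we get
$$c\,\mathbf E\sum_g|\mu^u(g)-\mu^v(g)|\le\mathbf E\int_0^\Phi\Sigma(s)\,ds,\qquad\Sigma(s)=\sum_g\xi_gh_g(s).$$

Fix $s$ and order the hubs by block. Given the skeletons, $\Sigma(s)$ is a sum of at most $NT$ martingale differences bounded by $1$. Hence $\mathbf E\Sigma(s)^2\le NT$. By Cauchy–Schwarz and Lemma 5,
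$$\mathbf E\int_0^\Phi\Sigma(s)\,ds\le\sqrt{NT}\int_{\mathbb R}\mathbf P(|\Phi|\ge|s|)^{1/2}\,ds\le CR\sqrt{NT}.\qquad\square$$

**Proof of Theorem 4.** We may assume $L\ge7NR^2$, since otherwise the bound is trivial. Fix the masks.

After a visit to $g$, the law of the rest of a trajectory does not depend on its starting node. Let $\nu_{g,j}(z)$ be the probability that this remainder visits exactly $j-1$ further hubs and ends at $z$. Then $\sum_{j,z}\nu_{g,j}(z)=1$. Decomposing at the $j$th hub from the end gives, for each $j\ge1$,
$$\pi_u(z)=\sum_g\mu^u(g)\,\nu_{g,j}(z)+\mu^u(K<j,\ \text{endpoint}=z).$$
Subtract the same identity for $v$, sum absolute values over $z$, and average over $1\le j\le\lfloor\kappa T\rfloor+1$. This gives
$$2\|\pi_u-\pi_v\|_{TV}\le\frac1{\kappa T}\sum_g|\mu^u(g)-\mu^v(g)|+\mu^u(K\le\kappa T)+\mu^v(K\le\kappa T).$$
By Lemmas 6 and 7, the expectation is at most $CR\sqrt{N/T}+CR^2/T\le CR\sqrt{N/L}$. $\square$

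**Proof of Lemma 9.** In this proof, constants in $O(\cdot)$ depend only on $p$ and $\Delta_0$. Write $S=S_1$, $\bar S=\bar S_1$ and $\tilde d_y=\tilde D_{F_1}(y,y)$.

For $y\in W$, given that a specified edge at $y$ is kept, $\tilde d_y$ has law $2+\operatorname{Bin}(m',p)$ with $m'\in\{m-1,m\}$. Its variance is $O(m)$, and it is below $pm/2$ with exponentially small probability. Hence
$$\big\|1/\tilde d_y-1/(pm)\big\|_{L^2}=O(m^{-3/2}).\tag{5}$$
The same estimate holds without conditioning.

(1) First let $x$ be supported on $\Lambda$. The loss $\|x\|^2-\|Sx\|^2$ is a sum of nonnegative terms, one for each component of the mask. Consider a cherry $(a,b,c)$ in $\Lambda$.

- With probability at least $p^2(1-p)^{3\Delta_0}$, the path $abc$ is a component. The eigenvalues of $S_{abc}$ are $1,\frac12,-\frac16$, so this component's loss vanishes only on multiples of $(\sqrt2,\sqrt3,\sqrt2)$.
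- With at least the same probability, the edge $ab$ is a component. Its loss is $(x_a-x_b)^2/2$.

The sum of these two quadratic forms is positive definite. Each component arises from $O(1)$ cherries, and the cherries cover $\Lambda$. Therefore $\mathbf E\|Sx\|^2\le\rho_0\|x\|^2$ for some $\rho_0=\rho_0(p,\Delta_0)\in[1/2,1)$. Choose $\delta\le1/10$ so that $\rho>\rho_0$.

Let $A$ be the adjacency matrix of $W$, and let $A'$ be that of its kept edges. For $x\perp\phi$ supported on $W$,
$$\mathbf E\Big\|\frac{A'x}{pm}\Big\|^2=\frac{\|Ax\|^2}{m^2}+\frac{1-p}{pm}\|x\|^2\le\frac12\|x\|^2$$
once $m$ is large.

Let $S^\Lambda$ be the restriction of $S$ to $\Lambda$, and put $\Xi=\bar S-\big(A'/(pm)\oplus S^\Lambda\big)$. By (5), the $L^2$ norms of the entries of $\Xi$ are $O(m^{-3/2})$ on edges of $W$, $O(m^{-1})$ on the diagonal of $W$, and $O(m^{-1/2})$ on edges between $W$ and $\Lambda$. The symmetric matrix of these norms has row sums $O(m^{-1/2})$. By Minkowski's inequality, $\mathbf E\|\Xi x\|^2=O(1/m)\|x\|^2$. The first claim follows for large $m$.

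For the second claim, take orthonormal vectors $e,e'$ spanning a plane that contains $x,y$, with $e\perp\phi$. Then
$$\|\bar Sx\wedge\bar Sy\|=\|x\wedge y\|\,\|\bar Se\wedge\bar Se'\|\le\|x\wedge y\|\,\|\bar Se\|.$$

(2) The deterministic bounds follow from $\bar S\ge I/(m+2)$ and the bound $1$ on its operator norm.

On $W$, define the Metropolis matrix $Q$ by $Q(y,z)=1/\max(\tilde d_y,\tilde d_z)$ on kept edges, with the diagonal chosen to make the row sums $1$. It is doubly stochastic. We have $S\ge Q$ off the diagonal and $S\ge Q/(m+2)$ on it.

The chain with kernels $Q_1,\dots,Q_j$ started from the uniform law stays uniform. Applying Jensen's inequality to its number of holding steps gives
$$-\log Z(0,j)\le Y:=\frac{\log(m+2)}n\sum_{l=1}^j\operatorname{tr}Q_l .$$
By (5), $\mathbf EQ(y,y)=O(m^{-1/2})$. So $\mathbf EY\le\delta j/2$ for large $m$. The variable $Y$ depends on at most $(m+1)nj$ edge indicators, each of which changes it by at most $C/n$. Bounded differences gives $\mathbf P(Y>\delta j)\le e^{-cnj}$.

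(3) Cauchy–Schwarz gives $(S_Fx)(z)^2\le\sum_yx(y)^2P_F(y,z)$. Let $\bar P$ and $q_y$ be as in the proof of Proposition 2. Since $0\le\bar S_1\cdots\bar S_j\phi\le S_1\cdots S_j\phi$, iteration gives
$$\mathbf E[(\bar S_1\cdots\bar S_j\phi)(z)^2]\le\sum_y\phi(y)^2\bar P^j(y,z)\le\sum_y\frac{\bar P^j(y,z)}{nq_y}=\frac1{nq_z}\le\frac Cn.\qquad\square$$

**Proof of Theorem 10.** The clique is a well whose barrier is the node set of $\mathcal G_0$, and $\bar S_l=S_l$. Let $x,y$ be rows $u,v$ of $M_L$. Lemma 9(1) gives $\mathbf E\|x\wedge y\|\le e^{-50\delta L}$. Also,
$$\|\pi_u-\pi_v\|_{TV}\le\frac{\sum_{a,b}|x_ay_b-x_by_a|}{2Z_uZ_v}\le\frac{N\|x\wedge y\|}{Z_uZ_v}.$$
We have $\max_aZ_a\ge Z(0,L)$. By Lemma 9(2) and Lemma 5, $\min_aZ_a\ge e^{-2\delta L}$ outside an event of probability $e^{CR-cL}$. Thus $d(L)\le Ne^{-46\delta L}+e^{CR-cL}$, which proves the upper bounds. If $L<R/2$, two nodes at distance $R$ have influence distributions with disjoint supports. $\square$

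**Proof of Lemma 11.** *Step 1: expansion.* Put $\Gamma(s,s+1)=\log Z(s,s+1)$. For $t\ge s+2$, put
$$\Gamma(s,t)=\log\frac{Z(s,t)\,Z(s+1,t-1)}{Z(s+1,t)\,Z(s,t-1)}.$$
By inclusion–exclusion, $\log Z(s,t)=\sum_{s\le a<b\le t}\Gamma(a,b)$. The term $\Gamma(a,a+j)$ depends only on layers $a+1,\dots,a+j$, and it has the law of $\Gamma_j:=\Gamma(0,j)$. We shall prove
$$|\mathbf E\Gamma_j|\le Ce^{-cj},\qquad\operatorname{Var}\Gamma_j\le Ce^{-cj}/n.\tag{6}$$

Assume (6), and put $\lambda=\sum_j\mathbf E\Gamma_j$. Then $|\mathbf E\log Z(s,t)-\lambda(t-s)|\le C$, and Lemma 9(2) gives $\lambda\in[-\delta,0]$.

For fixed $j$, the terms $\Gamma(a,a+j)$ with $a$ in one residue class modulo $j$ are independent. Doob's inequality on each class gives
$$\mathbf E\max_{s\le t\le L}|\log Z(s,t)-\mathbf E\log Z(s,t)|\le\sum_j4j\sqrt{L\operatorname{Var}\Gamma_j}\le C\sqrt{L/n}.$$
It remains to prove (6).

*Step 2: one layer.* Let $x$ be a fixed vector, and let $w=\bar S_{l+1}\cdots\bar S_i\phi$ with $i\ge l$. Changing one edge of layer $l$ changes $\langle x,\bar S_lw\rangle$ by at most $C\|x_B\|\|w_B\|$, where $B$ is the set of nodes within distance one of that edge. Efron–Stein over the edges and Lemma 9(3) give
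$$\mathbf E\operatorname{Var}_l\langle x,\bar S_lw\rangle\le C\|x\|^2/n,\tag{7}$$
where $\operatorname{Var}_l$ is the variance over layer $l$. Summing over layers gives $\operatorname{Var}Z(0,j)\le Cj/n$. Since $Z(0,1)\ge1/(m+2)$, this proves (6) for $j=1$.

*Step 3: a determinant.* Let $j\ge2$, and define
$$\Pi=Z(1,j)Z(0,j-1),\qquad J=Z(0,j)Z(1,j-1)-\Pi .$$
Then $\Gamma_j=\log(1+J/\Pi)$. We use the elementary inequality
$$\operatorname{Var}(fg)\le2\|f\|_\infty^2\operatorname{Var}g+2\|g\|_\infty^2\operatorname{Var}f.\tag{8}$$
It gives $\operatorname{Var}\Pi\le Cj/n$. For $2\le l\le j$, put
$$x=\bar S_{l-1}\cdots\bar S_1\phi,\quad x'=\bar S_{l-1}\cdots\bar S_2\phi,\quad y=\bar S_l\cdots\bar S_j\phi,\quad y'=\bar S_l\cdots\bar S_{j-1}\phi,$$
with empty products equal to $I$. Then
$$J=\langle x,y\rangle\langle x',y'\rangle-\langle x,y'\rangle\langle x',y\rangle .$$
Lemma 9(1) gives $\mathbf E\|x\wedge x'\|^2\le\rho^{l-2}$. Taking $l=j$ shows that $|\mathbf EJ|\le Ce^{-50\delta j}$.

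The value of $J$ is unchanged if $x'$ is replaced by its component $x''$ orthogonal to $x$. Moreover $\|x\|\|x''\|=\|x\wedge x'\|$. Condition on the layers before $l$, and apply (8) and (7) to the two products. This yields
$$\mathbf E\operatorname{Var}_lJ\le C\,\mathbf E\|x\wedge x'\|^2/n\le C\rho^{l-2}/n .$$
Reversing the order of the $j$ layers leaves $J$ unchanged. Hence Efron–Stein gives
$$\operatorname{Var}J\le2\sum_{l>j/2}\mathbf E\operatorname{Var}_lJ\le Ce^{-50\delta j}/n .$$

*Step 4: the logarithm.* Put $\tau=e^{-2\delta j}$. By Lemma 9(2), both $\Pi$ and $\Pi+J$ lie in $[\tau,1]$ outside an event $\mathcal B$ of probability at most $4e^{-cnj}$. For $n\ge n_0$, their means therefore lie in $[\tau/2,1]$.

Let $\bar\Gamma_j=\log(1+\mathbf EJ/\mathbf E\Pi)$. Then $|\bar\Gamma_j|\le4\tau^{-2}|\mathbf EJ|\le Ce^{-46\delta j}$. Outside $\mathcal B$,
$$|\Gamma_j-\bar\Gamma_j|\le4\tau^{-3}\big(|J-\mathbf EJ|+|\mathbf EJ|\,|\Pi-\mathbf E\Pi|\big).$$
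On $\mathcal B$ we use the deterministic bound $|\Gamma_j|\le Cj$. Altogether,
$$\|\Gamma_j-\bar\Gamma_j\|_{L^2}\le\frac{Ce^{6\delta j}\big(e^{-25\delta j}+\sqrt j\,e^{-50\delta j}\big)}{\sqrt n}+Cje^{-cnj}\le\frac{Ce^{-cj}}{\sqrt n}.$$
This proves (6). $\square$

**Proof of Theorem 12.** Fix $u_1\in W_1$ and $u_2\in W_2$. If $L\le\ell/2$, their influence distributions have disjoint supports. So assume $\ell/2<L\le c_0n\ell^2$, with $c_0\le1$. By taking $C_0$ and $n_1$ large, we may assume that $\ell$ is large and that $N,\,L+1\le e^{\delta\ell/4}$.

Let $\Lambda$ be the set of interior nodes of the joining paths. Each $W_i$ is a well with barrier $\Lambda$. Write $Z_i(s,t)$ for its partition function. By symmetry, Lemma 11 holds for both wells with the same $\lambda$.

In this proof a *walk* takes one step per layer, and its weight is the product of the corresponding entries of the $S_l$.

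*Step 1: three events.* Put $r=\lfloor\delta\ell/\log(m+2)\rfloor<L$, and consider the following events.

- **(a)** For $i=1,2$ and all $s\le t\le L$, we have $|\log Z_i(s,t)-\lambda(t-s)|\le\delta\ell$.
- **(b)** For all $s,j\ge0$ with $s+j\le L$, the walks that stay in $\Lambda$ during $[s,s+j]$ have total weight at most $e^{\delta\ell-50\delta j}$.
- **(c)** For $i=1,2$ and all $z\in W_i$, we have $M_r(u_i,z)>0$.

By Lemma 11, (a) fails with probability at most $C(1/\ell+\sqrt{c_0})$.

Vectors supported on $\Lambda$ are orthogonal to $\phi$. By Lemma 9(1), the weight in (b) thus has mean at most $Ne^{-50\delta j}$. So (b) fails with probability at most $N(L+1)^2e^{-\delta\ell}$.

An $m$-expander has diameter at most $\log_2n$, because every entry of $(A/m)^j$ is at least $1/n-4^{-j}$. As in (2), event (c) fails with probability at most $2n^2(1-p/2)^r$.

Choose $c_0$ small and $C_0,n_1$ large, so that all three events hold with probability at least $3/4$. We work on their intersection. By (a), (c) and $\lambda\le0$,
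$$Z_{u_1}\ge(m+2)^{-r}\,nZ_1(r,L)\ge e^{\lambda L-2\delta\ell}.\tag{9}$$

*Step 2: walks that use one well.* Let $V_i$ be the set of nodes within distance $\ell/2$ of $W_i$. The sets $V_1,V_2$ are disjoint. A *sojourn* at $W_i$ is a walk that starts in $W_i$ and stays in $W_i\cup\Lambda$. It is an *escape* if it ends outside $V_i$.

Consider sojourns over a time interval $[s,t]$. Those ending in $W_i$ have total weight $nZ_i(s,t)$. By (a), (b) and $\lambda\ge-\delta$, those whose last visit to $W_i$ is at time $t-j-1$ have total weight at most
$$nZ_i(s,t-j-1)\,e^{\delta\ell-50\delta j}\le n\,e^{\lambda(t-s)+2\delta\ell+\delta-49\delta j}.$$
An escape requires $j+1>\ell/2$. Summing over $j$, all sojourns have total weight at most $e^{\lambda(t-s)+3\delta\ell}$. The escapes have total weight at most $e^{\lambda(t-s)-20\delta\ell}$.

*Step 3: changes of well.* Take a walk from $u_1$ that ends outside $V_1$. Cut it at each step that enters a well different from the one most recently visited.

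If there is no such step, the walk is an escape. If there are $q\ge1$ such steps, it consists of $q$ escapes, $q$ single steps of weight at most $1$, and a final sojourn. There are at most $L^q$ choices for the times of these steps. The total weight of all such walks is therefore at most
$$e^{\lambda L}\Big(e^{-20\delta\ell}+e^{3\delta\ell}\sum_{q\ge1}\big(Le^{\delta-20\delta\ell}\big)^q\Big)\le e^{\lambda L-15\delta\ell}.$$
Dividing by (9) gives $\pi_{u_1}(V_1)\ge1-e^{-13\delta\ell}$. In the same way, $\pi_{u_2}(V_2)\ge1-e^{-13\delta\ell}$. Hence
$$d(L)\ge\tfrac34\big(1-2e^{-13\delta\ell}\big)\ge\tfrac12.\qquad\square$$

**Proof of Corollary 13.** Take $\Delta_p$ large enough to allow the graphs of Theorem 12, and those of Theorem 10 with $\Delta_0=4$.

(1) The upper bound is Theorem 4. For the lower bound, take $\mathcal G(n,1,\ell)$ with $n=\lfloor N/4\rfloor$ and $\ell=\lfloor R/2\rfloor$. It has at most $N$ nodes and diameter at most $\ell+1+2\log_2n\le R$. Theorem 12 gives $t_{\rm drop}\ge cNR^2$. Taking $R=N$ gives the last assertion.

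(2) Take $\mathcal G(n,n,\ell)$ with $\ell=\lceil C_0\log n\rceil$. Then $N=n(\ell+2)$, and Theorem 12 gives $t_{\rm drop}\ge cN\log N$.

For a function $f$ on the nodes, let $\bar f$ be its mean on $W_1$, and let $\mathcal D(f)=\sum_{yz\in\mathcal E}(f(y)-f(z))^2$. Expansion gives $\sum_{a\in W_1}(f(a)-\bar f)^2\le C\mathcal D(f)$. Every node $z$ lies on the joining path of a unique $a\in W_1$, and
$$(f(z)-\bar f)^2\le2(f(a)-\bar f)^2+2(\ell+1)\mathcal D_a(f),$$
where $\mathcal D_a$ is the part of $\mathcal D$ on that path. Summing gives $\sum_z(f(z)-\bar f)^2\le C\ell^2\mathcal D(f)$. Thus $\gamma\ge c/\ell^2$, and Proposition 2 gives $t_{\rm GCN},t_{\rm row}=O(\log^3N)$.

(3) Apply Theorem 10 to a complete binary tree, with the clique attached at the root. Then $t_{\rm drop}\le CR=O(\log N)$. A single edge at the root separates two sets of size $\Theta(N)$, so $\gamma\le C/N$. Proposition 2 gives $t_{\rm GCN},t_{\rm row}=\Omega(N)$. $\square$

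## References

[1] T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.

[2] Q. Li, Z. Han and X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. AAAI, 2018.

[3] K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.

[4] Y. Rong, W. Huang, T. Xu and J. Huang. DropEdge: Towards deep graph convolutional networks on node classification. ICLR, 2020.

[5] W. Huang, Y. Rong, T. Xu, F. Sun and J. Huang. Tackling over-smoothing for general graph convolutional networks. arXiv:2008.09864.

[6] J. Han, W. Huang, Y. Rong, T. Xu, F. Sun and J. Huang. Structure-aware DropEdge towards deep graph convolutional networks. arXiv:2306.12091.

[7] J. Singh, K. Jiang, B. Paige and L. Toni. Effects of dropout on performance in long-range graph learning tasks. arXiv:2502.07364.

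[8] Z. Chen, Z. Lin, S. Chen, Y. Polyanskiy and P. Rigollet. Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762.

[9] W. Zhao, C. Wang, C. Han and T. Guo. Comprehensive analysis of over-smoothing in graph neural networks from Markov chains perspective. arXiv:2211.06605.

[10] F. Comets, G. Moreno Flores and A. Ramírez. Random polymers on the complete graph. arXiv:1707.01588.

[11] C. Cosco, I. Seroussi and O. Zeitouni. Directed polymers on infinite graphs. arXiv:2010.09503.

[12] J. Atnip, G. Froyland, C. González-Tokman and A. Quas. Universal gap growth for Lyapunov exponents of perturbed matrix products. arXiv:2312.03181.

[13] S. Bednarski, J. DeWitt and A. Quas. Effective gaps between singular values of non-stationary matrix products subject to non-degenerate noise. arXiv:2507.04058.

[14] K. Xu, C. Li, Y. Tian, T. Sonobe, K. Kawarabayashi and S. Jegelka. Representation learning on graphs with jumping knowledge networks. ICML, 2018.

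[15] D. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.

[16] B. Touri and A. Nedić. Product of random stochastic matrices. *IEEE Trans. Automat. Control* 59, 2014.

[17] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[18] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.

[19] H. Kesten. On the number of self-avoiding walks. *J. Math. Phys.* 4, 1963.

[20] J. Wehr and M. Aizenman. Fluctuations of extensive functions of quenched random couplings. *J. Stat. Phys.* 60, 1990.

[21] C. Newman and M. Piza. Divergence of shape fluctuations in two dimensions. *Ann. Probab.* 23, 1995.

[22] B. Derrida and H. Hilhorst. Singular behaviour of certain infinite products of random $2\times2$ matrices. *J. Phys. A* 16, 1983.
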